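# On the limits of the SQH scheme for PDE optimal control problems with discontinuous costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential quadratic Hamiltonian (SQH) scheme is investigated for linear elliptic tracking problems in up to three dimensions and for parabolic ones in one space dimension. The control cost is a discontinuous $L^1$ term plus a Tikhonov term with weight $0<\alpha<\|S\|^2$, where $S$ is the control-to-state map. For any update factors and any initial weight, an $L^2$-open set of targets is constructed on which the scheme fails. Started at zero, with any sufficiently small descent parameter, it converges strongly to a non-optimal control. This control violates Pontryagin's maximum principle (PMP) on a set of positive measure, which fills most of the domain if $\alpha$ is small.

For $L^2$–$L^0$ costs with both terms proportional to $\alpha$, a lower bound of order $\exp(c\ln^2(1/\alpha))$ is proved for the number of iterations needed to change a wrong support of small diameter. It holds for small descent parameters, for explicit classes of targets and warm starts, and for all but a fraction $\alpha$ of the initial weights in a prescribed range.

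MSC2020: 49K20, 49M05, 65K10.

## 1 Introduction

The SQH scheme of Breitenbach and Borzì [3, 4] updates a control $u^k$ by minimising pointwise the augmented Hamiltonian $K_\epsilon(w)=H(w)+\epsilon(w-u^k)^2$. This penalisation goes back to Sakawa and Shindo [9]; see also [2]. The weight $\epsilon$ is multiplied by $\sigma>1$ when a descent test fails, and by $\zeta<1$ when it is passed.

By [4, Theorem 5], the cost decreases and the increments tend to zero. By [4, Theorem 6], strong accumulation points satisfy the PMP, provided that at every step there is an $r\ge\epsilon$ with

$$K_\epsilon(u^{k+1})+r\,(w-u^{k+1})^2\le K_\epsilon(w)\quad\text{for all admissible values } w. \tag{1}$$

This is condition (8) of [4], and it is verified there for convex $L^2$–$L^1$ costs. For discontinuous costs, the experiments in [4] suggest that the scheme still provides minimising sequences and PMP solutions. The purpose of this paper is to show that neither conclusion holds in general, even for generic targets.

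The closest earlier results concern the proximal gradient method, of which the SQH step is an instance in our setting. For the $L^0$ cost, D. Wachsmuth [10] derived a fixed-point condition for limit points that depends on the weight and is strictly weaker than the PMP when the weight is positive. Natemeyer and Wachsmuth [8] treat more general non-convex costs. Thus the defect of a fixed weight is known, and methods that avoid it by updating the control on selected subsets are given in [11, 12].

The SQH rule reduces the weight after every success, including a null step, and one may hope that this also removes the defect. To our knowledge, its failure on an open set of data has not been proved before, nor has a superpolynomial lower bound for it.

We minimise $J(u)=\frac12\|Su-y_d\|^2+\int_Z g(u)\,dz$ over controls with values in $K_U=[-b,b]$, for the following costs.

**Q.1) Discontinuous $L^2$–$L^1$ cost**
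$$g(w)=\frac\alpha2w^2+\begin{cases}\beta|w|&\text{if }|w|>s\\0&\text{else}\end{cases},\qquad \alpha,\beta>0,\quad 0<s<b.$$

**Q.2) $L^2$–$L^0$ cost**
$$g(w)=\frac\alpha2\big(w^2+|w|_0\big),\qquad \alpha>0,\quad b>2,$$
where $|0|_0=0$ and $|w|_0=1$ for $w\ne0$.

Both belong to the framework of [4]. The first is the cost $g_1$ of that paper with a Tikhonov term added. We need $\alpha>0$, so the experiments of [4] with $\alpha=0$ are not covered.

In both cases, the control can jump across the discontinuity only if the weight is small. However, small weights amplify the leading eigenmode on the set where the control varies freely, and this mode causes rejections that raise the weight again. The alignment of gradient iterations with extreme eigenvectors is classical [1], and related behaviour is studied under the name "edge of stability" [5, 7]. Our contribution is to show that this mechanism can block the SQH scheme permanently or for a superpolynomial time.

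In Section 2, we fix the setting. In Section 3, we state a lower bound for the weights. In Section 4, we prove Theorem 2, which gives the open set of targets for Q.1) with $0<\alpha<\|S\|^2$ and small descent parameters. It includes the values $\sigma=50$, $\zeta=3/20$ and the initial weight $1/150$ used in [4]. In Section 5, we prove Theorem 4, the iteration bound for Q.2) under assumptions on the support, the target and the initial guess. Two auxiliary proofs are given in the Appendix.

## 2 Formulation of the optimal control problems

We consider the state equations of problems P.1) and P.2) in [4], with homogeneous Dirichlet conditions.

- In the elliptic case, $Z\subset\mathbb R^n$, $n\le3$, is a bounded convex or $C^{1,1}$ domain, and $-\Delta y=u$.
- In the parabolic case, $Z=(0,1)\times(0,t_f)$ and $\partial_ty-D\partial_x^2y=u$, with $D>0$ and $y(\cdot,0)=0$.

We write $y=Su$. Norms and scalar products without index refer to $L^2(Z)$.

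The operators $S$ and $S^*$ are injective and map $L^2(Z)$ boundedly into $H^2(Z)$, respectively $H^{2,1}(Z)$. Hence they are compact from $L^2(Z)$ to $C(\bar Z)$. The range of $S^*$ contains $C_c^\infty(Z)$.

Let $T=S^*S$. If $(S^*v)(z)=(G_z,v)$, then $T$ has the kernel $(G_z,G_{z'})$, which is continuous and is positive on $Z\times Z$. Therefore the largest eigenvalue $\Lambda=\|S\|^2$ of $T$ is simple. We denote by $\psi$ a corresponding eigenfunction with $\|\psi\|_\infty=1$, and by $\Lambda'<\Lambda$ the second eigenvalue. In the elliptic case on the unit square, $\Lambda=1/(4\pi^4)$ and $\Lambda'/\Lambda=4/25$.

For a set $F\subset Z$ of positive measure, let $T_F=\chi_FT\chi_F$, and let $\lambda(F)\ge\lambda'(F)$ be its two largest eigenvalues, counted with multiplicity.

The adjoint variable of a control $u$ is $p=Tu-S^*y_d$. As in [4], we measure the violation of the PMP by

$$\Delta H(u)(z)=g(u(z))+p(z)u(z)-\min_{w\in K_U}\big(g(w)+p(z)w\big).$$

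## 3 The SQH method and a lower bound for its weights

For our problems, Algorithm 1 of [4] takes the following form.

**Algorithm 1 (SQH method)**

1. Choose $\epsilon=\epsilon_{\rm in}>0$, $\sigma>1$, $\zeta\in(0,1)$, $\eta>0$ and an admissible $u^0$. Set $k=0$.
2. Compute a trial control $u$ such that $u(z)$ minimises $g(w)+p^k(z)w+\epsilon(w-u^k(z))^2$ over $w\in K_U$.
3. If $J(u)-J(u^k)>-\eta\|u-u^k\|^2$, reject $u$ and set $\epsilon\leftarrow\sigma\epsilon$. Otherwise set $u^{k+1}=u$, $\epsilon_k=\epsilon$, $\epsilon\leftarrow\zeta\epsilon$ and $k\leftarrow k+1$.
4. Return to Step 2.

We omit the stopping test of [4]. It returns one of the $u^k$, so our lower bounds apply for any stopping tolerance.

We write $d^k=u^{k+1}-u^k$. We say that $\epsilon_k$ *follows a rejection* if the weight $\epsilon_k/\sigma$ was tried at $u^k$ and rejected. Otherwise $\epsilon_k=\zeta\epsilon_{k-1}$, or $k=0$. Every weight tried at $u^k$, $k\ge1$, is at least $\zeta\epsilon_{k-1}$.

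Step 2 gives $J(u)-J(u^k)\le(\Lambda/2-\epsilon)\|u-u^k\|^2$. Hence, for $\eta\le\Lambda/2$, all weights are at most
$$\bar\epsilon=\max\{\epsilon_{\rm in},\sigma\Lambda\}.$$

In the rest of this section, we consider the convex problem with $g(w)=\frac\alpha2w^2$ and $K_U=[-s,s]$. Its trial controls are

$$u^k(\epsilon)=\operatorname{Proj}_{[-s,s]}\Big(\frac{2\epsilon u^k-p^k}{\alpha+2\epsilon}\Big). \tag{2}$$

For $\delta=u^k(\epsilon)-u^k$, we have

$$J(u^k+\delta)-J(u^k)=(\alpha u^k+p^k,\delta)+\tfrac12((\alpha+T)\delta,\delta),\qquad(\alpha u^k+p^k)\,\delta\le-(\alpha+2\epsilon)\delta^2. \tag{3}$$

Consequently, a rejection implies

$$(T\delta,\delta)>(\alpha+4\epsilon-2\eta)\|\delta\|^2. \tag{4}$$

Let $F\subset W\subset Z$, $\lambda=\lambda(F)$ and $\lambda'=\lambda'(F)$. For numbers $\omega\in(0,1/8]$, $\gamma>0$ and $m\in\mathbb N_0$, we make the following assumptions.

- A.1) $\alpha\le(1-\omega)\lambda$ and $\lambda'\le(1-\omega)\lambda$.
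- A.2) $\sigma(\lambda-\alpha)\le(2-4\omega)\lambda$.
- A.3) $\lambda'\le\alpha+\lambda/\sigma-2\omega\lambda$.
- A.4) $\eta\le\gamma\lambda$ and $\|T_W-T_F\|\le\gamma\lambda$.
- A.5) For all $k\ge m$ and $\epsilon>0$, we have $|u^k(\epsilon)|<s$ on $F$ and $u^k(\epsilon)=u^k$ outside $W$.

Let $P$ be the orthogonal projection onto the leading eigenfunction of $T_F$, and define
$$\tau(v)=\frac{\|v-Pv\|}{\|Pv\|},$$
with $\tau(v)=\infty$ if $Pv=0$.

The weight $\epsilon=\lambda/2$ would annihilate the leading mode. Assumption A.2) ensures that a rejection never raises the weight that far. This leads to the following lemma, which is proved in Appendix A.

**Lemma 1.** *There are $\gamma,c_*\in(0,1/2)$, depending only on $\sigma,\zeta,\omega$, such that A.1) to A.5) imply the following.*

*(i) If $k\ge m$ and $\epsilon_k$ follows a rejection, then $2\epsilon_k\le(1-\omega)\lambda$.*

*(ii) If $k_0\ge m$, $2\epsilon_{k_0}\le(1-\omega)\lambda$ and $\tau(d^{k_0})\le1$, then $\epsilon_k\ge c_*\epsilon_{k_0}$ for all $k\ge k_0$.*

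## 4 The SQH method in the case of a discontinuous $L^2$–$L^1$ control cost

We now state our main result.

**Theorem 2.** *Consider Q.1) with $0<\alpha<\Lambda$. Let $\sigma>1$, $\zeta\in(0,1)$, $\epsilon_{\rm in}>0$ and $\nu\in(0,1)$ be given. Then there exist a non-empty open set $\mathcal O\subset L^2(Z)$, a set $E\subset Z$ with*
$$|E|>\max\{0,\,1-\alpha/\Lambda-\nu\}\,|Z|,$$
*and numbers $\mu,\eta_0>0$ with the following property.*

*For every $y_d\in\mathcal O$ and every $\eta\in(0,\eta_0]$, the iterates of Algorithm 1 with $u^0=0$ converge in $L^2(Z)$ to a control $\tilde u$. Each $u\in\{\tilde u,u^0,u^1,\dots\}$ satisfies*

$$\Delta H(u)\ge\mu\ \text{ a.e. on }E,\qquad J(u)\ge\inf J+\mu|E|. \tag{5}$$

*The bound on $|E|$ can be replaced by either of the following, with $c>0$ independent of $\alpha$.*

*(a) If $\alpha\le\Lambda/2$, then $|E|\ge(1-2\alpha/\Lambda)|Z|$ and $\mu,\eta_0\ge c\alpha$.*

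*(b) If $\sigma<\min\{2,\Lambda/\Lambda'\}$ and $\alpha\le\nu\Lambda/4$, then $|E|\ge(1-\nu)|Z|$ and $\mu,\eta_0\ge c$.*

*Proof.* **Step 1: the pointwise problem.** For $\epsilon\ge0$, define the non-decreasing function

$$\pi(\epsilon)=\min_{s<w\le b}\Big\{\frac\alpha2(w+s)+\frac{\beta w}{w-s}+\epsilon(w-s)\Big\}.$$

The first two terms equal $(g(w)-g(s))/(w-s)$, and $\pi(0)>\alpha s+\beta$.

For $\epsilon\le\Lambda$, we have $\pi(\epsilon)\le C_1:=2\Lambda b+\beta b/(b-s)$. Hence every minimiser satisfies $w-s\ge r_0:=\beta s/C_1$, and

$$\pi(\epsilon)\ge\pi(0)+r_0\epsilon\qquad(0\le\epsilon\le\Lambda).$$

Let $w_*$ be a minimiser for $\epsilon=0$. For real numbers $p$ and $|u|\le s$, we have two facts.

- (F1) If $|p|<\pi(\epsilon)$, all minimisers of $g(w)+pw+\epsilon(w-u)^2$ lie in $[-s,s]$. Indeed, the value at $w>s$ exceeds the value at $s$ by at least $(\pi(\epsilon)-|p|)(w-s)$. The case $w<-s$ is symmetric.
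- (F2) If $|p|>\pi(0)$, replacing $w=u$ by $w=-w_*\operatorname{sign}p$ lowers $g(w)+pw$ by at least $r_0(|p|-\pi(0))$. Indeed, since $|p|>\alpha s$, the minimum over $[-s,s]$ is attained at $-s\operatorname{sign}p$.

**Step 2: the constants.** Choose $\lambda$ such that

$$\alpha<\lambda<\Lambda,\qquad\sigma(\lambda-\alpha)<2\lambda,\qquad\lambda\Lambda'/\Lambda<\alpha+\lambda/\sigma. \tag{6}$$

Every $\lambda\in(\alpha,\Lambda)$ with $\lambda-\alpha<\lambda/(2\sigma)$ qualifies. In addition, $\lambda$ must avoid a countable set specified in Step 4.

Choose $\omega\le1/16$ such that the inequalities A.1) to A.3) hold for the numbers $\lambda$ and $\lambda'=\lambda\Lambda'/\Lambda$, with $2\omega$ in place of $\omega$. Take $\gamma,c_*$ from Lemma 1 for this $\omega$.

Let $k_1=\lfloor s(\Lambda+2\bar\epsilon)/\beta\rfloor+1$, let $k_2$ be the least integer with $\zeta^{k_2}\bar\epsilon\le\lambda/4$, and put

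$$k_0=k_1+k_2,\qquad\epsilon_*=c_*\zeta^{k_0+1}\epsilon_{\rm in},\qquad x=\frac{r_0\epsilon_*}4,\qquad\mu=\frac{r_0x}2,\qquad\eta_0=\frac{\gamma\lambda}2.$$

Then $\epsilon_*<\Lambda$. Choose $q_0\in(\pi(0)+2x,\pi(0)+3x)$ outside a second countable set, also specified in Step 4. Thus

$$\pi(0)+x<q_0-x<q_0+x<\pi(\epsilon_*). \tag{7}$$

Finally, $a>0$ is a small number, which is fixed in Steps 4 and 5 independently of the index $j$ below.

**Step 3: the targets.** Put $\theta=\lambda/\Lambda$. Let $r$ be the 1-periodic function with the values $1,-1,0$ on consecutive intervals of lengths $(1-\theta)/2$, $(1-\theta)/2$, $\theta$. Define

$$r_j(z)=r(jz_1),\qquad F_j=\{r_j=0\},\qquad\chi_j=\chi_{F_j}.$$

As $j\to\infty$, we have $r_j\to0$ and $\chi_j\to\theta$ weakly-$*$ in $L^\infty(Z)$.

Multiplying $r_j$ by a suitable cut-off function, we obtain $v_j\in C_c^\infty(Z)$ with $|v_j|\le1$ and $v_j=0$ on $F_j$, such that the sets

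$$E_j=\{v_j=r_j\ne0\},\qquad N_j=Z\setminus(F_j\cup E_j)$$

satisfy $|N_j|\to0$. Hence $|E_j|\to(1-\theta)|Z|$. We define

$$\mathcal O_j=\{y_d\in L^2(Z):\ \|S^*y_d-q_0v_j-a\psi\|_\infty<1/j\}.$$

This set is open. It is non-empty because $v_j$ and $\psi$ belong to the range of $S^*$.

The non-zero eigenvalues of $T_{F_j}$ are those of $S\chi_jS^*$. By compactness, this operator converges in norm to $\theta SS^*$. Therefore
$$\lambda(F_j)\to\lambda,\qquad\lambda'(F_j)\to\lambda\Lambda'/\Lambda.$$
With $W_j=F_j\cup N_j$, compactness also gives $\|T_{W_j}-T_{F_j}\|\le2\|T\chi_{N_j}\|\to0$. Thus A.1) to A.4) hold for $F_j,W_j$, all $\eta\le\eta_0$ and large $j$.

Furthermore, $T_{F_j}\chi_j\psi-\lambda\chi_j\psi\to0$ and $\|\chi_j\psi\|^2\to\theta\|\psi\|^2$. By the spectral gap,

$$\tau(\chi_j\psi)\to0, \tag{8}$$

where $\tau$ refers to $F_j$.

We claim that $\mathcal O_j$ and $E_j$ give the asserted convergence and (5) for all large $j$. To prove this, take any sequence of indices $j\to\infty$ and any pairs $(y_d,\eta)\in\mathcal O_j\times(0,\eta_0]$. It suffices to verify the claim along a subsequence. We suppress the dependence on $j$, write $q=S^*y_d$, and use $o(1)$ for $j\to\infty$.

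Until Step 6, the symbols $u^k,p^k,\epsilon_k$ refer to the *auxiliary run*, in which $K_U$ is replaced by $[-s,s]$. Its trials are given by (2).

**Step 4: the first iterates.** All weights belong to the countable set
$$\mathcal E=\{\epsilon_{\rm in}\sigma^i\zeta^l: i,l\in\mathbb N_0\}$$
and are at most $\bar\epsilon$. Hence there are only finitely many possible sequences $(\epsilon_0,\dots,\epsilon_{k_0})$. Passing to a subsequence, we may assume that this sequence does not depend on $j$.

Starting with $A_0=B_0=0$, define

$$A_{k+1}=\frac{2\epsilon_kA_k+q_0}{\alpha+2\epsilon_k},\qquad B_{k+1}=\frac{(2\epsilon_k-\Lambda)B_k+1}{\alpha+2\epsilon_k}, \tag{9}$$

up to the first index $m$ with $A_m>s$. While $A_k\le s$, we have $A_{k+1}-A_k\ge\beta/(\Lambda+2\bar\epsilon)$. Thus $m\le k_1$. For $m\le k\le k_0$, continue with

$$B_{k+1}=\frac{(2\epsilon_k-\lambda)B_k+1}{\alpha+2\epsilon_k}. \tag{10}$$

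We can now specify the exceptional sets. We require that $\lambda\notin2\mathcal E$, and that

$$(\alpha+\lambda)B_k\ne1,\qquad A_k\ne s$$

for all numbers generated by (9) from any finite sequence in $\mathcal E$. In (9), $B_k$ depends on neither $\lambda$ nor $q_0$, and $A_k$ is a positive multiple of $q_0$ for $k\ge1$. So only countably many $\lambda$ and $q_0$ are excluded.

For small $a$, we claim that uniformly on $Z\setminus N_j$

$$u^k=\begin{cases}A_kr_j+aB_k\psi+o(1)&\text{if }k<m,\\ s\,r_j+aB_k\chi_j\psi+o(1)&\text{if }m\le k\le k_0+1,\end{cases} \tag{11}$$

and that $u^k=sr_j$ exactly on $E_j$ in the second case.

We argue by induction. Since $|u^k|\le s$ and $|N_j|\to0$, formula (11) and the compactness of $T$ give, uniformly on $Z$,

$$Tu^k=a\Lambda B_k\psi+o(1)\quad(k<m),\qquad Tu^k=a\lambda B_k\psi+o(1)\quad(k\ge m).$$

For $k<m$, the argument of the projection in (2), with $\epsilon=\epsilon_k$, is therefore $A_{k+1}r_j+aB_{k+1}\psi+o(1)$ on $Z\setminus N_j$. For small $a$, the projection is inactive there if $k+1<m$. If $k+1=m$, it is active on $E_j$ and inactive on $F_j$.

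For $k\ge m$, the argument is $aB_{k+1}\psi+o(1)$ on $F_j$. On $E_j$ it is
$$\frac{2\epsilon_ks+q_0}{\alpha+2\epsilon_k}\,r_j+O(a)+o(1),$$
which is projected to $sr_j$ because $q_0>\alpha s+\beta$. This proves (11). One small value of $a$ works for all of the finitely many weight sequences.

By (10),

$$B_{k_0+1}-B_{k_0}=\frac{1-(\alpha+\lambda)B_m}{\alpha+2\epsilon_{k_0}}\prod_{k=m}^{k_0-1}\frac{2\epsilon_k-\lambda}{\alpha+2\epsilon_k}\ne0.$$

Hence (8) and (11) imply

$$\tau(d^{k_0})\to0. \tag{12}$$

**Step 5: all iterates.** On controls with $|u|\le s$, the functional $J$ differs by a constant from

$$\frac12\|Su\|^2+\int_Z\Big[\frac\alpha2u^2-qu-\min_{|w|\le s}\Big(\frac\alpha2w^2-qw\Big)\Big]dz.$$

The integrand is non-negative. At $u=u^m$, it vanishes on $E_j$, is bounded on $N_j$, and is $O(a^2)+o(1)$ on $F_j$. Moreover, $\|Su^m\|=O(a)+o(1)$.

Since $J$ decreases, we obtain $\sup_{k\ge m}\|Su^k\|\le Ca+o(1)$, with $C$ independent of $a$ and $j$. Step 4 gives the same bound for $k<m$. As $S^*$ maps boundedly into $C(\bar Z)$, we can fix $a$ so small that, for large $j$,

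$$\|p^k+q_0v_j\|_\infty\le\min\{x,\alpha s/2\}\qquad\text{for all }k\ge0. \tag{13}$$

In particular, $|p^k|<\alpha s$ on $F_j$ and $-r_jp^k>\alpha s$ on $E_j$. Since $u^m=sr_j$ on $E_j$, formula (2) now shows that A.5) holds for $F_j,W_j$.

By Lemma 1(i), for $k\ge k_1$ we have
$$\epsilon_k\le\max\{\zeta\epsilon_{k-1},\,(1-\omega)\lambda(F_j)/2\}.$$
The choice of $k_2$ gives $2\epsilon_{k_0}\le(1-\omega)\lambda(F_j)$ for large $j$. By (12), Lemma 1(ii) applies. Since $\epsilon_{k_0}\ge\zeta^{k_0}\epsilon_{\rm in}$, **every weight tried in the auxiliary run is at least $\epsilon_*$.**

**Step 6: return to Q.1).** By (7) and (13), $\|p^k\|_\infty<\pi(\epsilon_*)$ for all $k$. By (F1) and induction, Algorithm 1 for Q.1) has the same trials and makes the same decisions as the auxiliary run.

Let $\tilde u$ be the solution of the auxiliary problem. The descent test gives $d^k\to0$. The function $(T-2\epsilon_k)d^k$ is a subgradient at $u^{k+1}$ of the auxiliary functional, including its constraint. This functional is $\alpha$-strongly convex, so
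$$\alpha\|u^{k+1}-\tilde u\|\le(\Lambda+2\bar\epsilon)\|d^k\|\to0.$$
Thus (13) also holds for the adjoint variable of $\tilde u$, and $J(u^k)\to J(\tilde u)$.

On $E_j$, we have $|p^k|>\pi(0)+x$. By (F2), $\Delta H\ge r_0x=2\mu$ on $E_j$ for all iterates and for $\tilde u$.

Next, $\tilde u=sr_j$ on $E_j$. The admissible control $\hat u=\tilde u+(w_*-s)r_j\chi_{E_j}$ satisfies

$$J(\hat u)-J(\tilde u)\le-2\mu|E_j|+\tfrac12(w_*-s)^2\|S(r_j\chi_{E_j})\|^2=-2\mu|E_j|+o(1).$$

For large $j$, this is at most $-\mu|E_j|$. Since $J(u^k)\ge J(\tilde u)$, we have proved (5).

**Step 7: the choice of $\lambda$.** Recall that $|E_j|\to(1-\lambda/\Lambda)|Z|$. Taking $\lambda$ close to $\alpha$ gives the first bound on $|E|$.

The numbers $k_1$ and $r_0$ do not depend on $\alpha$ or $\lambda$, and $\zeta^{k_2}>\zeta\lambda/(4\bar\epsilon)$. Hence $\mu,\eta_0\ge c\lambda$, with $c$ independent of $\alpha$, whenever $\omega$ can be chosen independently of $\alpha$.

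This is the case for (a) if we take
$$\frac1{4\sigma}<1-\frac\alpha\lambda<\frac1{2\sigma},$$
which implies $\alpha<\lambda<2\alpha$. It is the case for (b) if we take $\nu\Lambda/2<\lambda<\nu\Lambda$. $\square$

**Remark 3.** The failure is not caused by non-existence of solutions. By Lemma 6 in Appendix B, for all targets in a dense $G_\delta$ subset of $\mathcal O$, the problem has a unique optimal control, and this control satisfies the PMP. The failure is not caused by the size of $\eta$ either, since $\mu$ is independent of $\eta\in(0,\eta_0]$.

The threshold $\Lambda$ is the natural limit of this mechanism. For $\alpha\ge\Lambda+2\eta$, inequality (4) shows that the auxiliary run has no rejections. Notice also that the targets in Theorem 2 oscillate strongly and have large norms. In the next section, the targets can be taken uniformly bounded.

## 5 The SQH method in the case of $L^2$–$L^0$ control costs

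If $\sigma>2$ and $\alpha$ is small compared with $\lambda(F)$, then A.2) fails, and a weight close to $\lambda(F)/2$ may almost annihilate the leading mode. We show that the precision needed for the weight to descend to order $\alpha$ is superpolynomially small in $\alpha$.

Fix a set $F\subset Z$ such that $\lambda=\lambda(F)$ and $\lambda'=\lambda'(F)$ satisfy

$$\lambda'\le\lambda/(8\sigma). \tag{14}$$

This holds for every set of positive measure in a sufficiently small ball around a point $z_0\in Z$. Indeed, by continuity of the kernel, $T_F$ differs by $o(|F|)$ from a rank-one operator with eigenvalue $\|G_{z_0}\|^2|F|$.

Let $P$ be as in Section 3. Given $y_d$, let $\tilde u$ minimise $\frac12\|Su-y_d\|^2+\frac\alpha2\|u\|^2$ among all functions that vanish outside $F$. Let $\tilde p$ be its adjoint variable, so that $\tilde p=-\alpha\tilde u$ on $F$. We write $e^k=u^k-\tilde u$.

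**Theorem 4.** *Consider Q.2). Fix $\sigma>1$, $\zeta\in(0,1)$, a set $F$ satisfying (14), and numbers $\hat\epsilon\ge\lambda$, $0<w_1\le w_2<b$ and $w_3>0$. There are $\alpha_0,c_0,C>0$ such that, for each $\alpha\in(0,\alpha_0]$, there is a set $X_\alpha\subset[\hat\epsilon,\sigma\hat\epsilon]$ of relative logarithmic measure at most $\alpha$ with the following property.*

*Let $\epsilon_{\rm in}\in[\hat\epsilon,\sigma\hat\epsilon]\setminus X_\alpha$ and $0<\eta\le\lambda/(8\sigma)$. Let $y_d$ and $u^0$ be such that $u^0=0$ outside $F$ and*

$$w_1\le|\tilde u|\le w_2\ \text{ on }F,\qquad|\tilde p|\le w_3\alpha\ \text{ on }Z\setminus F, \tag{15}$$

$$\|e^0\|_\infty\le c_0\alpha,\qquad\|Pe^0\|\ge(\alpha/\lambda)^{1/2}\|e^0\|>0. \tag{16}$$

*Then, for all*
$$k\le K_\alpha:=\exp\Big(\frac{\ln^2(1/\alpha)}{2\ln(1/\zeta)}-C\ln(1/\alpha)\Big),$$
*we have $\{u^k\ne0\}=F$, and $\Delta H(u^k)\ge\alpha/2$ on $E=\{z\notin F:|\tilde p(z)|\ge2\alpha\}$.*

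*If, in addition, $\sigma<2$ and $\eta\le(2-\sigma)\lambda/8$, these conclusions hold for all $k$.*

*Proof.* **Step 1: reduction to a linear iteration.** Consider the run of Algorithm 1 for the unconstrained quadratic problem on $L^2(F)$. In this run,

$$e^{k+1}=\frac{2\epsilon_k-T_F}{\alpha+2\epsilon_k}\,e^k.$$

The energy $\mathcal N_k=((\alpha+T_F)e^k,e^k)$ is non-increasing. A rejection implies (4), where $\delta$ is a multiple of $\xi^k=(\alpha+T_F)e^k$.

Let $\rho=\frac12\min\{w_1,b-w_2,1\}$, and assume $\alpha\le\lambda/4$. Since
$$\|Te^k\|_\infty\le C\|Se^k\|\le C\mathcal N_0^{1/2},$$
we can choose $c_0$ so small that $\|e^0\|_\infty\le\rho$ and $\|Te^k\|_\infty\le\alpha\rho$ for all $k$. By induction, all iterates and all trial controls differ from $\tilde u$ by at most $\rho$ in $L^\infty(F)$. Their absolute values on $F$ therefore lie in $[w_1/2,b)$.

Choose $R\ge1$ such that $(1+2R)w_1^2>4$ and $1+2R>(w_3+1)^2$. For $\epsilon\ge R\alpha$, every trial value $w$ on $F$ satisfies $(\alpha+2\epsilon)w^2>\alpha$. So, for the cost Q.2), it is strictly better than zero. Outside $F$, we have $(p^k)^2<\alpha(\alpha+2\epsilon)$, so zero is the unique minimiser.

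Hence Algorithm 1 for Q.2) coincides with the linear run as long as all tried weights are at least $R\alpha$. During this time, on $E$ we have $u^k=0$ and $|p^k|\ge3\alpha/2$. Comparison with $w=\pm2$ gives
$$\Delta H(u^k)\ge3\alpha-5\alpha/2=\alpha/2.$$
It remains to bound the weights of the linear run from below.

**Step 2: the leading mode cannot grow much.** By (4), a rejected weight satisfies $4\epsilon<\lambda+2\eta$. Hence $\epsilon_0=\epsilon_{\rm in}$, and all weights are at most $\sigma\hat\epsilon$.

Call an index $j$ *heavy* if $\epsilon_j>\lambda/8$, and *light* otherwise. Suppose that $j$ is heavy and $\epsilon_j$ follows a rejection. Then (4) gives
$$\frac{\lambda}{4\sigma}\|\xi^j\|^2<(T_F\xi^j,\xi^j)\le\lambda\|P\xi^j\|^2+\lambda'\|\xi^j\|^2.$$
By (14), $\|\xi^j\|^2<8\sigma\|P\xi^j\|^2$. For $k\ge j$, it follows that

$$(\alpha+\lambda)\|Pe^k\|^2\le\mathcal N_j\le\frac{\|\xi^j\|^2}\alpha\le\frac{8\sigma(\alpha+\lambda)^2}\alpha\|Pe^j\|^2.$$

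Thus $Pe^j\ne0$ and

$$\|Pe^k\|\le4(\sigma\lambda/\alpha)^{1/2}\|Pe^j\|\qquad(k\ge j). \tag{17}$$

By (16) and $\mathcal N_0\le(\alpha+\lambda)\|e^0\|^2$, this also holds for $j=0$.

**Step 3: reaching a small weight forces large growth.** Step $i$ multiplies $\|Pe^i\|$ by
$$M_i=\frac{|\lambda-2\epsilon_i|}{\alpha+2\epsilon_i}.$$
For light $i$, we have $M_i\ge1$. For heavy $i$, we have
$$M_i\ge\tfrac12\Big|1-\frac\lambda{2\epsilon_i}\Big|\ge\tfrac14\min\{1,|\ln(2\epsilon_i/\lambda)|\}.$$

Suppose that a weight below $R\alpha$ is tried at $u^k$. Then $\epsilon_{k-i}<R\alpha\zeta^{-i}$ for $1\le i\le k$. Put

$$I=\Big\lfloor\frac{\ln(\lambda/(8R\alpha))}{\ln(1/\zeta)}\Big\rfloor,$$

which is positive for small $\alpha$. Since the index $0$ is heavy, we have $k>I$. The indices $k-I,\dots,k-1$ are light, and

$$M_{k-i}\ge\frac{3\lambda/4}{3R\alpha\zeta^{-i}}\ge\zeta^{i-I}\qquad(1\le i\le I).$$

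The product of these $I$ factors is at least $\zeta^{-I(I-1)/2}$.

Let $j<k$ be the last heavy index that either is $0$ or has a weight following a rejection. Any later heavy index $i<k$ has $\epsilon_i=\zeta\epsilon_{i-1}$. So the heavy indices in $[j,k)$ form a single block starting at $j$, with weights $\epsilon_j,\zeta\epsilon_j,\dots$. Its length is bounded independently of $\alpha$.

At most one weight in this block has $|\ln(2\epsilon_i/\lambda)|<\frac12\ln(1/\zeta)$. Let $D$ be the minimum of $|\ln(2\epsilon_i/\lambda)|$ over the block. The product of the factors in the block is then at least $c_1\min\{1,D\}$, with $c_1>0$ independent of $\alpha$.

Comparison with (17) yields

$$\min\{1,D\}\le D_\alpha:=4c_1^{-1}(\sigma\lambda/\alpha)^{1/2}\zeta^{I(I-1)/2}, \tag{18}$$

where
$$\ln\frac1{D_\alpha}=\frac{\ln^2(1/\alpha)}{2\ln(1/\zeta)}+O(\ln(1/\alpha)).$$

**Step 4: the exceptional set.** Let $X_\alpha$ consist of those $\epsilon_{\rm in}\in[\hat\epsilon,\sigma\hat\epsilon]$ for which

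$$|\ln(2\epsilon_{\rm in}\sigma^i\zeta^l/\lambda)|\le D_\alpha\quad\text{for some }i\in\mathbb Z\text{ and some integer }0\le l\le K_\alpha.$$

Its relative logarithmic measure is at most $2(K_\alpha+1)D_\alpha/\ln\sigma$. This is at most $\alpha$ if $C$ is large and $\alpha_0$ is small.

Each $\epsilon_l$ has the form $\epsilon_{\rm in}\sigma^i\zeta^l$, and $D_\alpha<1$ for small $\alpha$. Hence (18) is impossible if $\epsilon_{\rm in}\notin X_\alpha$ and $k\le K_\alpha$. This proves the first assertion.

Finally, let $\sigma<2$ and $\eta\le(2-\sigma)\lambda/8$. A weight that follows a rejection satisfies $2\epsilon<\sigma(6-\sigma)\lambda/8<\lambda$. If $j>0$, then $D$ is therefore bounded below independently of $\alpha$. If $j=0$, the indices of the block are at most $K_\alpha$ for small $\alpha$, so $D>D_\alpha$. In both cases (18) is impossible for small $\alpha$, whatever the value of $k$. $\square$

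The following example shows that $E$ can be almost the whole domain.

**Example 5.** Let $F$ be a small ball with $\bar F\subset Z$ that satisfies (14), and let $\bar w=(2+b)/2$. Choose $v\in C_c^\infty(Z)$ with $0\le v\le\bar w$, equal to $\bar w$ on $F$ and on a compact subset of $Z$ of almost full measure. For

$$y_d=\bar w\,S\chi_F+\alpha(S^*)^{-1}v,$$

we obtain $\tilde u=\bar w\chi_F$ and $\tilde p=-\alpha v$. These targets are bounded uniformly as $\alpha\to0$. They satisfy (15) with $w_1=2$, $w_2=(\bar w+b)/2$ and $w_3=b$.

Let $\varphi$ be the leading eigenfunction of $T_F$, with $\|\varphi\|_\infty=1$. Then $u^0=\tilde u+\frac12c_0\alpha\varphi$ satisfies (16), and $E$ contains $\{v=\bar w\}\setminus F$.

A perturbation of $y_d$ of $L^2$-norm $t$ changes $\tilde p$ by at most $Ct$ and $\tilde u$ by at most $Ct/\alpha$, uniformly. Therefore all these properties persist in a ball of radius $c\alpha^2$ around $(y_d,u^0)$ in $L^2(Z)\times L^\infty(F)$.

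## Conclusion

The convergence theorem [4, Theorem 6] cannot be freed from a condition such as (1), and [4, Theorem 5] cannot be strengthened to give minimising sequences. For the discontinuous cost Q.1) with $0<\alpha<\|S\|^2$, both extensions fail on an open set of targets, for any update factors and all sufficiently small descent parameters. For Q.2), under the assumptions of Theorem 4, the time to leave a wrong support exceeds every power of $1/\alpha$. All results concern the scheme in function space. No matching upper bound for this time is claimed.

## A Proof of Lemma 1

Set
$$M_0=\sigma(2/\omega)^{1/2},\qquad L=\Big\lceil\frac{\ln2}{\ln(1/\zeta)}\Big\rceil,\qquad M=M_0(2/\omega)^L,\qquad\tau_*=\frac{\sqrt\omega}3.$$
Choose $\ell\ge1$ with $(1-\omega)^\ell M\le\tau_*/2$. We take $\gamma\le\omega/(6\sigma)$ and reduce it once more in Step 2.

**Step 1: rejections.** Suppose that a trial increment $\delta$ with weight $\epsilon$ is rejected at $u^k$, $k\ge m$. By (4), A.4) and A.5),

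$$(T_F\delta,\delta)>(\alpha+4\epsilon-3\gamma\lambda)\|\delta\|^2. \tag{19}$$

Thus $4\epsilon<\lambda-\alpha+3\gamma\lambda$, and A.2) gives $2\sigma\epsilon\le(1-\omega)\lambda$. This proves (i). Under the assumptions of (ii), it follows that $2\epsilon_k\le(1-\omega)\lambda$ for all $k\ge k_0$.

In this proof, an index $k\ge k_0$ is *heavy* if $4\epsilon_k>(1-\omega)\lambda$, and *light* otherwise. Suppose that $k$ is heavy and that $\epsilon_k$ follows a rejection. Apply (19) with $\epsilon=\epsilon_k/\sigma$. By A.3),

$$(\lambda'+\omega\lambda/2)\|\delta\|^2<(T_F\delta,\delta)\le\lambda'\|\delta\|^2+\lambda\|P\delta\|^2.$$

Hence $\tau(\delta)\le(2/\omega)^{1/2}$.

By (2) and A.5), on $F$ the increment $d^k$ equals $\delta$ times the number $(\alpha+2\epsilon)/(\alpha+2\sigma\epsilon)\in[1/\sigma,1]$. Elsewhere, $|d^k|\le|\delta|$. Since the range of $P$ is supported in $F$, we conclude that

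$$\tau(d^k)\le M_0. \tag{20}$$

**Step 2: one iteration.** For $k\ge k_0$, let $h^k=(2\epsilon_k-T_W)d^k$. Let $\delta$ be any trial increment at $u^{k+1}$, with weight $\epsilon$.

The minimality of $u^{k+1}$ gives, pointwise,
$$(\alpha u^{k+1}+p^k+2\epsilon_kd^k)\,\delta\ge0,$$
and the first factor vanishes on $F$. Using $p^{k+1}=p^k+Td^k$, (3) and A.5), we obtain

$$-h^k\delta\le(\alpha u^{k+1}+p^{k+1})\,\delta\le-(\alpha+2\epsilon)\delta^2. \tag{21}$$

On $F$, we also have $\alpha u^{k+1}+p^{k+1}=-h^k=-(\alpha+2\epsilon)\delta$. Hence $(\alpha+2\epsilon)\delta$ equals $h^k$ on $F$ and lies between $0$ and $h^k$ elsewhere. In particular, $\tau(d^{k+1})\le\tau(h^k)$.

The operator $2\epsilon_k-T_F$ multiplies the norm on the range of $P$ by $\lambda-2\epsilon_k\ge\omega\lambda$. On the orthogonal complement, its norm is at most $\max\{2\epsilon_k,\lambda'-2\epsilon_k\}$. The ratio

$$\varrho_k=\frac{\max\{2\epsilon_k,\lambda'-2\epsilon_k\}}{\lambda-2\epsilon_k}$$

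is at most $1/\omega$. By A.1), it is at most $1-\omega$ for light $k$.

Suppose that $\tau(d^k)\le M$. By A.4),
$$\|h^k-(2\epsilon_k-T_F)d^k\|\le\gamma\lambda(1+M)\|Pd^k\|.$$
With $t=\gamma(1+M)/\omega$, this gives $\tau(h^k)\le(\varrho_k\tau(d^k)+t)/(1-t)$ if $t<1$. We fix $\gamma$, depending only on $\sigma,\zeta,\omega$, so small that

$$\tau(d^{k+1})\le\tau(h^k)\le\varrho_k\tau(d^k)+\omega\tau_*/2\qquad\text{whenever }\tau(d^k)\le M. \tag{22}$$

**Step 3: an invariant cone.** We show by induction that $\tau(d^k)\le M$ for all $k\ge k_0$. Assume this up to $k$. If $k$ is light, (22) gives the bound for $k+1$.

If $k$ is heavy, let $j\in[k_0,k]$ be the largest index such that $j=k_0$ or $\epsilon_j$ follows a rejection. Then $\epsilon_k=\zeta^{k-j}\epsilon_j$. So $j$ is heavy, and $\tau(d^j)\le M_0$ by (20) or by assumption.

Moreover, $\epsilon_k>(1-\omega)\lambda/4\ge\epsilon_j/2$, whence $k+1-j\le L$. By (22), each step turns a bound $B\ge1$ into the bound $2B/\omega$. Thus $\tau(d^{k+1})\le M$.

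**Step 4: small weights are rejected.** Suppose that $k-\ell+1,\dots,k$ are light indices. By (22),
$$\tau(h^k)\le(1-\omega)^\ell M+\tau_*/2\le\tau_*.$$

Consider a trial at $u^{k+1}$ with $\epsilon\le\omega\lambda/8$. By (3), (21), A.4) and the description of $\delta$ in Step 2,

$$2(\alpha+2\epsilon)^2\big[J(u^{k+1}+\delta)-J(u^{k+1})\big]\ge(\alpha+\lambda)\|Ph^k\|^2-(2\alpha+4\epsilon+\gamma\lambda)\|h^k\|^2.$$

By A.1), we have $2\alpha+4\epsilon+\gamma\lambda\le\alpha+\lambda-\omega\lambda/4\le2\lambda$. The right-hand side is therefore at least

$$\big(\omega\lambda/4-2\lambda\tau_*^2\big)\|Ph^k\|^2>0.$$

So the trial is rejected, and $\epsilon_{k+1}>\omega\lambda/8\ge\omega\epsilon_{k_0}/4$.

In the remaining case, one of the $\ell$ indices preceding $k+1$ is heavy or equals $k_0$. Its weight is at least $\epsilon_{k_0}/2$, so $\epsilon_{k+1}\ge\zeta^\ell\epsilon_{k_0}/2$. This proves (ii) with $c_*=\min\{\omega/4,\zeta^\ell/2\}$. $\square$

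## B Existence of optimal controls

Genericity results of the following kind are known; see [6] for affine problems under linear perturbations. We include a proof only to justify Remark 3.

**Lemma 6.** *For all $y_d$ in a dense $G_\delta$ subset of $L^2(Z)$, problem Q.1) has a unique solution, and this solution satisfies the PMP.*

*Proof.* Let $g^{**}$ be the convex envelope of $g$ on $K_U$. Since $S$ is injective, the problem with $g^{**}$ has a unique solution $\bar u$. With its adjoint variable $\bar p$, the value $\bar u(z)$ minimises $g^{**}(w)+\bar p(z)w$ almost everywhere.

For all but countably many $p\in\mathbb R$, the minimiser of $g^{**}(w)+pw$ is unique. As $g$ is lower semi-continuous, this point then also minimises $g(w)+pw$, with the same value. Hence, if all level sets of $\bar p$ are null, $\bar u$ is the unique solution of Q.1) and satisfies the PMP.

On a level set of $\bar p$, the derivatives in the adjoint equation vanish almost everywhere, so $S\bar u=y_d$ there. Let $Y$ be the set of admissible states, which is compact in $C(\bar Z)$. By Baire's theorem, it suffices to show that each set

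$$R_i=\{y_d\in L^2(Z):\ |\{y=y_d\}|\ge1/i\ \text{ for some }y\in Y\}$$

is closed and has empty interior.

Let $y_d^l\in R_i$ converge to $y_d$. Passing to a subsequence, the corresponding states converge uniformly to some $y\in Y$. Convergence in measure gives $|\{|y-y_d|\le t\}|\ge1/i$ for every $t>0$. Thus $y_d\in R_i$.

Next, fix $y_d$, an integer $N>i|Z|$, and $t>0$. Partition $Z$ into small cells on which every $y\in Y$ has oscillation less than $t$. Split each cell into $N$ parts of equal measure. On these parts, define $\hat y$ as the cell mean of $y_d$ plus $t,2t,\dots,Nt$, respectively.

A state can agree with $\hat y$ on at most one part of each cell, so $\hat y\notin R_i$. Finally, $\hat y\to y_d$ as $t$ and the cell diameters tend to zero. $\square$
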